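# The Cost of Universal Equivariance for Every Permutation Group

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant multilayer perceptron (MLP) is universal when the group acts regularly on its hidden layer, but such a layer has one unit for every group element. This paper determines how much smaller a universal layer can be, up to logarithmic factors in the exponent. The result holds for every finite permutation group, with unrestricted depth and number of channels, on inputs that are tensors of order three. The total size of the layer is governed by the largest Sylow subgroup. The size of its largest orbit is governed by how far certain quotients of the group, one for each prime, are from being Abelian. Ordinary equivariant MLPs attain the upper bounds, while the lower bounds also cover attention and tensor-product layers on arbitrary representations. For every transitive group it follows that no depth improves substantially on the total size of the regular layer, and that orbits of quasi-polynomial size suffice exactly when the group has an Abelian normal subgroup of quasi-polynomial index.

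## 1 Introduction

Whether an equivariant network can approximate every continuous equivariant function depends on how the group acts on its hidden layers. Ravanbakhsh (2020), building on the symmetrization argument of Yarotsky (2022), showed that one hidden layer with the regular action is enough. He deduced that a tensor layer of order $\log_2|G|$ is enough as well. Earlier constructions with high-order tensors are due to Maron et al. (2019) and Keriven & Peyré (2019). These layers are often exponentially large, so one would like to know which groups admit smaller ones.

Depth makes this question difficult. Pacini et al. (2026) show that depth or suitable readout layers reduce universality to a separation property, but this does not say which groups have that property at a given size. Maron et al. (2019) proved that the alternating group needs tensors of linear order. They also gave a necessary condition for first-order universality, which is not sufficient (Pál, 2027).

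The strongest known obstructions concern graphs. Tensor networks are limited by the Weisfeiler–Leman test (Geerts, 2020), which fails on the graphs of Cai, Fürer & Immerman (1992). The theory of symmetric circuits extends this to arbitrary hidden permutation actions of symmetric groups (Anderson & Dawar, 2017; Dawar & Wilsenach, 2020); for its relation to neural networks, see *The Cost of Symmetry* (2026). These arguments rely on the special form of the large subgroups of $S_n$. He & Rossman (2023) bound the size of symmetric formulas for the word problem under other groups. We know of no earlier bounds on universal layers that come close to matching for all groups.

### 1.1 Summary of Results

Let $G\le S_n$. If the number of channels is ignored, the hidden layers of a network are described by the set $\mathcal T$ of irreducible representations that they contain. We study two costs: the sum $s$ and the maximum $w$ of the dimensions in $\mathcal T$. For an MLP whose hidden units form the $G$-set $\mathbb H$, we have $s\le|\mathbb H|$, and $w$ is at most the size of the largest orbit in $\mathbb H$.

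Write $J(G)$ for the least index of an Abelian normal subgroup of $G$. For a prime $p$, let $G[p]$ be the quotient of $G$ by its largest solvable normal subgroup of order prime to $p$. Define

$$\mu(G)=\text{the largest order of a Sylow subgroup of }G,\qquad \alpha(G)=\max_{p\le n}J(G[p]).$$

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following holds for every $n\ge2$ and every $G\le S_n$, on inputs of order three.*

*(i) Suppose that networks with hidden representations from $\mathcal T$ are universal, and that $s,w\ge2$ bound the sum and the maximum of the dimensions in $\mathcal T$. Then*
$$s\ge\mu(G)^{c/\log n}\qquad\text{and}\qquad w\ge\alpha(G)^{c/\log^3n}.$$

*(ii) There are universal equivariant MLPs whose hidden set has at most $(n\mu(G))^{C\log n}$ elements. There are also universal equivariant MLPs whose hidden orbits have at most $(n\alpha(G))^{C\log n}$ elements each.*

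Call a quantity *quasi-polynomial* if it is at most $2^{(\log n)^{O(1)}}$. For any family of groups, $s$ can be made quasi-polynomial if and only if $\mu(G)$ is, and $w$ can be made quasi-polynomial if and only if $\alpha(G)$ is.

For transitive groups the bounds take a simpler form (Corollaries 3.2 and 5.6).

| Cost | Necessary at any depth | Sufficient |
|---|---|---|
| Size of the hidden set | $\lvert G\rvert^{c/\log^2n}$ | $\lvert G\rvert$ (Ravanbakhsh, 2020) |
| Order of a tensor layer | $c\log\lvert G\rvert/\log^3n$ | $\log\lvert G\rvert$ (Ravanbakhsh, 2020) |
| Largest hidden orbit | $J(G)^{c/\log^3n}$ | $n^4J(G)$ |

The first two rows are a converse to the known one-layer constructions. The third identifies the groups for which deep networks can work with small orbits. For groups of prime-power order we also find the exact worst-case exponent: orbits of size $n^4|G|^{1/2}$ suffice, and $1/2$ cannot be lowered (Theorem 5.7).

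We do not claim that the powers of $\log n$ are optimal. Some assumption on the input is unavoidable, because $S_n$ has first-order universal networks on vectors (Zaheer et al., 2017). We do not classify groups by their cost on inputs of order one or two.

## 2 Preliminaries

Logarithms are in base two, and $c,C$ denote positive absolute constants that may change between occurrences. The group $G\le S_n$ acts diagonally on $[n]^r$, and an *input of order $r$* is an element of $\mathbb R^{[n]^r}$. For a finite $G$-set $X$, the action on $\mathbb R^X$ is $(gx)_i=x_{g^{-1}i}$. We say that $X$ *contains* a complex irreducible representation if $\mathbb C^X$ does.

### 2.1 Equivariant MLPs and Tensor-Product Networks

Fix a continuous non-polynomial activation. An *equivariant MLP with hidden set $\mathbb H$* alternates equivariant affine maps with this activation. Each hidden layer consists of finitely many copies, or *channels*, of $\mathbb R^{\mathbb H}$.

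A map is *realizable* if it is a locally uniform limit of such MLPs, and the MLPs are *universal* if every continuous equivariant map is realizable. Compositions of realizable maps are realizable. So is any continuous function of the channels applied separately at each site of $\mathbb H$, by the classical approximation theorem (Leshno et al., 1993).

Our lower bounds hold in a larger class. A *network with types in $\mathcal T$* computes features $h_0=x,h_1,\dots,h_L$ in real representations $V_0,\dots,V_L$. All complex irreducible constituents of $V_1,\dots,V_L$ belong to $\mathcal T$. Each new feature is obtained in one of two ways:

1. by an equivariant polynomial map of degree at most two in the earlier features;
2. by applying an arbitrary function $\mathbb R\to\mathbb R$ entrywise to an earlier feature in a permutation representation.

This class includes equivariant MLPs, skip connections, gates, softmax attention and Clebsch–Gordan products (Kondor et al., 2018).

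We call $\mathcal T$ *universal* if such networks with invariant scalar output approximate every continuous invariant function on $\mathbb R^{[n]^3}$, uniformly on compact sets. Equivariant universality for any output $G$-set implies invariant universality, by summing the output.

### 2.2 Local Quotients

Let $\Pi$ be the set of primes up to $n$. For $S\subseteq\Pi$, let $N_S$ be the largest solvable normal subgroup of $G$ whose order has no prime factor in $S$. Put $G[S]=G/N_S$. Then $R=N_\emptyset$ is the solvable radical, and $N_{S\cup T}=N_S\cap N_T$. We use two further properties.

**(A)** The order of a nilpotent normal subgroup of $G[S]$ has all its prime factors in $S$. Otherwise the preimage of one of its Sylow subgroups would contradict the maximality of $N_S$.

**(B)** If $S$ contains the primes dividing the size of a $G$-orbit in $[n]$, then $N_S$ fixes that orbit pointwise. Indeed, the $N_S$-orbits inside it have a common size, which divides both its size and $|N_S|$.

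By (B), every tuple in $[n]^r$ is fixed by some $N_S$ with $|S|\le r\log n$. If $G$ is transitive, then $G=G[S]$ for some $S$ with $|S|\le\log n$.

### 2.3 Two Facts from Group Theory

The first lemma is a standard argument that goes back to Gluck (1985). Recall that the Fitting subgroup is the largest nilpotent normal subgroup.

**Lemma 2.1.** *Let $H$ be solvable with Fitting subgroup $F$. If every $H$-orbit on the irreducible characters of $F$ has size at most $B$, then $|H:F|\le B^3$. If these characters also have degree at most $B$, then $H$ has an Abelian subgroup of index at most $B^7$.*

*Proof.* Let $\Phi(H)$ be the Frattini subgroup. By Gaschütz's theorem, $F/\Phi(H)$ is a direct sum of irreducible $H$-modules over prime fields, and the kernel of the action on it is $F$ (Manz & Wolf, 1993). The same is true of its character group.

A solvable irreducible linear group over a finite field has three vectors with trivial common stabilizer (Seress, 1996). Choosing such vectors in every summand gives three characters of $F$ whose common stabilizer is $F$. Hence $|H:F|\le B^3$.

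Finally, a nilpotent group with character degrees at most $B$ has an Abelian subgroup of index at most $B^4$ (Isaacs, 1976, Theorem 12.26). ∎

The second lemma uses the classification of finite simple groups. A *section* is a quotient of a subgroup.

**Lemma 2.2.** *There are an integer $t\ge0$ and a solvable subgroup $H\le G$, with prime divisors among $2,3,5$, such that $H$ maps onto a direct product of $t$ non-Abelian groups of even order and*
$$\log|G:R|\le Ct\log n.$$

*Proof.* Let $T$ be a non-Abelian simple section of $G$. Take a minimal subgroup of $G$ that maps onto $T$. A proper point stabilizer in it has a proper image in $T$, so $T$ has a proper subgroup of index at most $n$.

We claim that $T$ has a section $D^u$, where $D$ is $S_3$, $A_4$ or the dihedral group of order ten, $u\ge1$, and $\log|T|\le Cu\log n$. Every $T$ has one of these three groups as a section, by the list of minimal simple groups (Thompson, 1968). This settles the sporadic groups. For $T=A_k$ use $A_4^{\lfloor k/4\rfloor}$.

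Suppose $T$ is of Lie type, with untwisted rank $k$ over $\mathbb F_q$. Then $\log|T|\le Ck^2\log q$ and $n\ge q^{ck}$ (Landazuri & Seitz, 1974), so $\log|T|\le Ck\log n$. For $k\le8$ take $u=1$. For $k>8$ the Weyl group is a section of $T$ and contains $A_4^{\lfloor k/8\rfloor}$. This proves the claim.

The socle of $G/R$ is a product $T_1\times\dots\times T_j$ of non-Abelian simple groups, and $G/R$ embeds in its automorphism group. Finite simple groups have two generators, so $|G:R|\le j!\prod_i|T_i|^2$. The product of the sections above is a section $Q$ of $G$ with $t\ge j$ factors. Since $2^t$ divides $n!$, we have $t<n$, and the stated inequality follows.

Let $H$ be a minimal subgroup mapping onto $Q$. The kernel lies in $\Phi(H)$, so $H$ is solvable and has the same prime divisors as $Q$. ∎

**Corollary 2.3.** $\log|G[S]|\le C(|S|+\log n)\log\mu(G)$.

*Proof.* By (A), the Fitting subgroup $F$ of $R/N_S$ has order at most $\mu(G)^{|S|}$. Lemma 2.1 with $B=|F|$ gives $|R/N_S|\le\mu(G)^{4|S|}$. In Lemma 2.2 we have $2^t\le\mu(G)$, which bounds $|G:R|$. ∎

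## 3 Universality Results

The regular layer contains every irreducible representation. We first show that a deep network needs only this property. We then show that many irreducible representations can be left out.

### 3.1 Layers Containing Every Irreducible Representation

The next proof stores tensor powers of the input through their irreducible components. Dym & Maron (2021) use this idea for rotation-equivariant networks.

**Theorem 3.1.** *Let $X$ be the input $G$-set, and let the $G$-set $Y$ contain every irreducible representation of $G$. Then equivariant MLPs with hidden set $Y\times X$ are universal for every output representation.*

*Proof.* Equivariant polynomial maps are dense, by the Stone–Weierstrass theorem and averaging. Each has the form $x\mapsto A(z^{\otimes d})$, where $z=(1,x)$ and $A$ is linear and equivariant.

By assumption, there is an equivariant linear injection $E_k$ of $(\mathbb R\oplus\mathbb R^X)^{\otimes k}$ into finitely many channels of $\mathbb R^Y$. It has an equivariant left inverse. It therefore suffices to realize the step
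$$(E_kz^{\otimes k},x)\longmapsto(E_{k+1}z^{\otimes(k+1)},x).$$

Put $f=E_kz^{\otimes k}$. Copy $(f_y,x_i)$ to the site $(y,i)$ and compute $(f_y,\,x_if_y,\,x_i)$ there. An equivariant linear map recovers $f$, $f\otimes x$ and $x$ from the result. Another one gives $E_{k+1}z^{\otimes(k+1)}$ and $x$. ∎

Frobenius reciprocity supplies suitable sets $Y$:

**(C)** If an irreducible representation has an eigenvector for a subgroup $A$, with a character $\lambda$ of order $e$, then it is contained in $G/\ker\lambda$. This set has size $e\,|G:A|$.

**Corollary 3.2.** *For transitive $G$ and inputs of order $r$, there are universal equivariant MLPs whose hidden orbits have size at most $n^{r+1}J(G)$.*

*Proof.* Let $A$ be Abelian and normal of index $J(G)$. Its orbits have a common size dividing $n$, and it induces a regular group on each. Thus its exponent divides $n$. Every irreducible representation of $G$ has an eigenvector for $A$. Apply (C) and Theorem 3.1. ∎

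### 3.2 Universality from a Few Primes at a Time

For an arbitrary group, it is enough to keep the representations of the quotients $G[S]$ with $|S|=O(\log n)$. The reason is the following version of the Chinese remainder theorem for solvable groups.

**Lemma 3.3.** *Let $M$ be solvable of derived length at most $d$, with all prime divisors in $\Pi$. For each $q\in\Pi$ let $M_q$ be a normal subgroup of order prime to $q$. Put $M_S=\bigcap_{q\in S}M_q$ and $M_\emptyset=M$.*

*Let $k\ge d+2$. For each $S$ with $|S|\le k$, let $C_S$ be a left coset in $M$ of a subgroup $K_S\ge M_S$. Suppose that*
$$C_T=C_SM_T\qquad\text{whenever }T\subseteq S.\tag{1}$$
*Then some element of $M$ lies in every $C_S$ with $|S|\le k-d$.*

*Proof.* We first shrink the cosets, at the price of lowering $k$ by one. Let $L_S=[K_S,K_S]M_S$. Let $L_{S,q}$ be the preimage in $K_S$ of the subgroup of $K_S/L_S$ formed by the elements of order prime to $q$. Then
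$$K_S/L_S\cong\prod_qK_S/L_{S,q}.\tag{2}$$
By (1), $K_T=K_SM_T$ for $T\subseteq S$. Hence $L_T=L_SM_T$ and $L_{S,q}\le L_{T,q}$.

Fix $c_q\in C_{\{q\}}$ for each $q$. For $|S|\le k-1$, the set
$$C_{S\cup\{q\}}\cap c_qM_q$$
is nonempty by (1). It is a coset of $K_{S\cup\{q\}}\cap M_q$. This subgroup of $K_S$ has order prime to $q$, so it lies in $L_{S,q}$. The set is therefore contained in a unique coset $D_{S,q}\subseteq C_S$ of $L_{S,q}$. By construction, $D_{S,q}\subseteq D_{T,q}$ for $T\subseteq S$.

By (2), the intersection $D_S=\bigcap_qD_{S,q}$ is a coset of $L_S$. Since $D_S\subseteq D_T$ and $L_T=L_SM_T$, the cosets $D_S$ again satisfy (1).

This operation replaces each $K_S/M_S$ by its commutator subgroup. After $d$ repetitions we may assume that $K_S=M_S$ for all $|S|\le k-d$.

Let $M^*\le\prod_qM/M_q$ consist of the tuples in which any two coordinates are images of a common element of $M$. It contains the tuple $(C_{\{q\}})_q$, since $k-d\ge2$. It also contains a copy of $M$, since $M_\Pi=1$.

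The kernel of $M^*\to M/M_p$ lies in $\prod_qM_pM_q/M_q$, so its order is prime to $p$. For every $p$, the $p$-part of $|M^*|$ is thus at most that of $|M|$. Hence $M^*=M$, and some $g\in M$ lies in every $C_{\{q\}}$. For $|S|\le k-d$, the coset $C_S$ is contained in $\bigcap_{q\in S}C_{\{q\}}=gM_S$, so it equals $gM_S$. ∎

**Theorem 3.4.** *Let $\rho=\lfloor r\log n\rfloor$, $d=\lfloor2\log n\rfloor$ and $k=2\rho+d+2$. Suppose that the $G$-set $Y$ contains every irreducible representation of every $G[S]$ with $|S|\le k$. Then equivariant MLPs with hidden set $Y\times Y$ are universal for inputs and outputs of order at most $r$.*

*Proof.* For $|S|\le k$, let $\mathcal A_S$ consist of the continuous $N_S$-invariant functions $f$ for which the equivariant map
$$x\longmapsto\big(f(g^{-1}x)\big)_{gN_S}\in\mathbb R^{G[S]}$$
is realizable.

The space $\mathbb R^{G[S]}$ embeds in finitely many channels of $\mathbb R^Y$. Features in it can therefore be carried through extra layers and computed in parallel. The tensor product of two such features is obtained by multiplication at the sites of $Y\times Y$. Their entrywise product is an equivariant linear function of that tensor product. Thus $\mathcal A_S$ is a closed algebra containing the constants.

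Equivariant linear maps give three more properties. The algebra $\mathcal A_S$ is stable under $G$. It contains every input coordinate fixed by $N_S$. For $T\subseteq S$, we have $\mathcal A_T\subseteq\mathcal A_S$, and averaging over $N_T$ maps $\mathcal A_S$ into $\mathcal A_T$.

Write $x\sim_Sy$ if all functions in $\mathcal A_S$ agree at $x$ and $y$. This is a $G$-invariant equivalence relation. For $T\subseteq S$,
$$x\sim_Ty\quad\Longrightarrow\quad gx\sim_Sy\ \text{ for some }g\in N_T.\tag{3}$$
Otherwise, a product of squares in $\mathcal A_S$ would vanish on $N_Tx$ and be positive at $y$. Its average over $N_T$ would separate $x$ from $y$.

Now let $|U|\le\rho$ and $x\sim_Uy$. Put $M=N_U$ and $M_q=N_{U\cup\{q\}}$. A solvable subgroup of $S_n$ has derived length at most $\frac52\log_3n$ (Dixon, 1968), so that of $M$ is at most $d$. For $|S|\le\rho+d+2$, define
$$C_S=\{g\in M:gx\sim_{U\cup S}y\}.$$
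By (3), these sets are nonempty and satisfy (1). Each is a left coset of the subgroup $\{g\in M:gx\sim_{U\cup S}x\}$, which contains $M_S$.

Lemma 3.3 gives one $g\in N_U$ with $gx\sim_{U\cup S}y$ for all $|S|\le\rho$. By (B), the corresponding algebras together contain all input coordinates. Hence $gx=y$.

So $\mathcal A_U$ separates the orbits of $N_U$. By Stone–Weierstrass, it contains every continuous $N_U$-invariant function.

Finally, let $\psi$ be a continuous equivariant target and let $i$ be an output index. By (B), some $N_U$ with $|U|\le\rho$ fixes $i$, so $\psi_i\in\mathcal A_U$. Since $\psi(x)_{gi}=\psi_i(g^{-1}x)$, a linear equivariant map recovers $\psi$ on the orbit of $i$. Doing this for all output orbits in parallel realizes $\psi$. ∎

*Proof of Theorem 1.1(ii).* Take $r=3$, so that $k=O(\log n)$.

For the first assertion, let $Y$ be the disjoint union of the at most $n^k$ sets $G[S]$ with $|S|\le k$. Corollary 2.3 gives $|Y\times Y|\le(n\mu(G))^{C\log n}$.

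For the second, it suffices to consider nonempty $S$, because $G[\emptyset]$ is a quotient of $G[2]$. The group $G[S]$ embeds in $\prod_{p\in S}G[p]$, so it has an Abelian normal subgroup of index at most $\alpha(G)^{|S|}$. By (A), this subgroup involves only primes in $S$. An element of prime-power order in a quotient of $G$ has order at most $n$, so the exponent of the subgroup is at most $n^{|S|}$. By (C), we can choose $Y$ with orbits of size at most $(n\alpha(G))^k$. The orbits of $Y\times Y$ then have size at most $(n\alpha(G))^{2k}$. ∎

## 4 An Obstruction to Universality

### 4.1 Dials and Weights

Fix a prime $p$ and a primitive $p$-th root of unity $\zeta$. A *dial* is a family of $p$ disjoint nonempty subsets of $[n]$, indexed by $\mathbb F_p$. A *system of $m$ dials* for $G$ consists of dials $(B_{i,a})_{a\in\mathbb F_p}$, $1\le i\le m$, that can be turned independently. That is, for every $t\in\mathbb F_p^m$ some $g\in G$ satisfies
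$$gB_{i,a}=B_{i,a+t_i}\qquad\text{for all }i,a.$$
Different dials may overlap.

The elements that act in this way form a subgroup $K$, with a surjective homomorphism $t:K\to\mathbb F_p^m$. In particular $p^m$ divides $n!$, so $m<n$.

A vector $f$ in a complex representation of $G$ has *weight* $\chi\in\mathbb F_p^m$ if
$$gf=\zeta^{-\langle\chi,t(g)\rangle}f\qquad\text{for all }g\in K.$$
For example, $\sum_a\zeta^a\mathbf 1_{B_{i,a}}\in\mathbb C^n$ has the $i$-th unit vector as its weight. Equivariant linear maps preserve weights, and equivariant bilinear maps add them. A weight *occurs in $\mathcal T$* if some member of $\mathcal T$ has a nonzero vector of that weight.

### 4.2 Universal Networks Contain Many Weights

**Theorem 4.1.** *There are absolute constants $\delta>0$ and $m_0$ with the following property. If $\mathcal T$ is universal, then for every system of $m\ge m_0$ dials, at least $p^{\delta m}$ weights with at least $\delta m$ nonzero entries occur in $\mathcal T$.*

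The hard inputs encode Tseitin's linear systems on an expander (Tseitin, 1968; Urquhart, 1987), as in the Cai–Fürer–Immerman construction. Assigning consistent phases to short consequences of such a system is a method from proof complexity (Buss et al., 2001). So is the use of random restrictions. Applying both to weights lets us avoid any assumption on the hidden representations.

*Proof.* There is a constant $h>0$ such that every large even $v$ is the order of a simple 3-edge-connected cubic graph in which at least $h\min(|U|,v-|U|)$ edges leave each vertex set $U$. Random cubic graphs have both properties (Bollobás, 1988; 2001). Fix such a graph on $\{1,\dots,v\}$ with $m/4\le v\le m/3$, and orient its edges. Its edge set $E$ has size at most $m/2$.

Put $\delta=h/48$. Suppose that fewer than $p^{\delta m}$ weights with at least $3\delta m$ nonzero entries occur in $\mathcal T$. We construct two inputs in different orbits that no network separates.

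**Step 1: placing the graph.** Choose an injection $\iota:E\to[m]$ and scalars $\lambda_e\in\mathbb F_p^*$ uniformly and independently. For $\varphi\in\mathbb F_p^v$, let $\partial\varphi\in\mathbb F_p^m$ have the entry
$$\lambda_e\big(\varphi(e^+)-\varphi(e^-)\big)$$
in position $\iota(e)$, and zeros elsewhere. Let $W$ be the image of $\partial$. The kernel of $\partial$ consists of the constant functions.

Fix $\chi$ with $b\ge1$ nonzero entries. Its support lies in $\iota(E)$ with probability at most $2^{-b}$. Condition on such an $\iota$, and delete the $b$ corresponding edges. Let $j$ be the number of components that remain. If $\chi=\partial\varphi$, then $\varphi$ is constant on each component, so $j\ge2$. Three-edge-connectivity then gives $3j\le2b$.

The ratios $\chi_{\iota(e)}/\lambda_e$ on the deleted edges are independent and uniform in $\mathbb F_p^*$. If $\chi\in W$, all of them are determined by those on a fixed set of $j-1$ edges that connects the components. Hence
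$$\Pr[\chi\in W]\le2^{-b}(p-1)^{-b/3}\le p^{-b/3}.$$
By a union bound, we can fix $\iota$ and $\lambda$ so that every weight in $W$ that occurs in $\mathcal T$ has fewer than $3\delta m$ nonzero entries.

**Step 2: phases.** Call $\chi\in W$ *light* if $\chi=\partial\varphi$ for some $\varphi$ supported on fewer than $v/3$ vertices. Such a $\varphi$ is unique, so we may define
$$\tau(\chi)=\zeta^{-\varphi(1)}.$$
If $\chi$, $\chi'$ and $\chi+\chi'$ are light, then
$$\tau(\chi+\chi')=\tau(\chi)\tau(\chi').\tag{4}$$
Indeed, for their representatives, $\varphi+\varphi'-\varphi''$ is constant and vanishes at some vertex.

If $\partial\varphi$ is not light, every level set $U$ of $\varphi$ has size at most $2v/3$. At least $h|U|/2$ edges leave each such set. Summing over level sets shows that $\partial\varphi$ has at least $hv/4\ge3\delta m$ nonzero entries. Therefore every weight in $W$ that occurs in $\mathcal T$ is light.

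**Step 3: propagation.** Call two vectors $f,f'$ in the same representation a *twisted pair* if
$$f=\sum_{\chi\text{ light}}f_\chi,\qquad f'=\sum_{\chi\text{ light}}\tau(\chi)f_\chi,$$
where $f_\chi$ has weight $\chi$ in the complexification. We claim that if two inputs form a twisted pair, then so do their features in every layer.

Equivariant affine maps preserve twisted pairs, since a bias has weight zero. Let $A$ be an equivariant bilinear map into a layer. For light $\chi$ and $\chi'$, the vector $A(f_\chi,f_{\chi'})$ has weight $\chi+\chi'\in W$. If it is nonzero, that weight occurs in $\mathcal T$ and is therefore light. By (4), quadratic layers preserve twisted pairs.

An entrywise function agrees with a polynomial on the finitely many entries of $f$ and $f'$. Horner's rule evaluates this polynomial by equivariant quadratic maps within the same permutation representation. This proves the claim.

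An invariant output has only the weight zero. Every network therefore gives the same output on the two members of a twisted pair.

**Step 4: the inputs.** For each dial, define
$$Z_i=\{(j,j,j'):j\in B_{i,a},\ j'\in B_{i,a+1}\text{ for some }a\}\subseteq[n]^3.$$
For a vertex $u$, let $\chi_u=\partial\mathbf 1_u$, with support $i_1<i_2<i_3$. For $b\in\mathbb F_p$, let $Q_{u,b}$ be the union of the sets
$$B_{i_1,a_1}\times B_{i_2,a_2}\times B_{i_3,a_3}\qquad\text{with}\quad\sum_{l=1}^3\chi_u(i_l)a_l=b.$$
Put
$$x=\sum_{i=1}^m2^i\,\mathbf 1_{Z_i}+\sum_{u=1}^v2^{m+u}\,\mathbf 1_{Q_{u,0}}.$$
Define $y$ in the same way, with $Q_{1,1}$ in place of $Q_{1,0}$.

Each $\mathbf 1_{Z_i}$ has weight zero. The vector $f_{u,a}=\sum_b\zeta^{ab}\mathbf 1_{Q_{u,b}}$ has the light weight $\partial(a\mathbf 1_u)$, and
$$\mathbf 1_{Q_{u,b}}=\frac1p\sum_a\zeta^{-ab}f_{u,a}.$$
Hence $x,y$ is a twisted pair.

Suppose $gx=y$. Comparing binary digits shows that $g$ preserves every $Z_i$. It therefore permutes the sets of each dial and preserves their cyclic order, so $g\in K$. The remaining digits give $\langle\chi_1,t(g)\rangle=1$ and $\langle\chi_u,t(g)\rangle=0$ for $u\ne1$. This contradicts $\sum_u\chi_u=0$.

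The distance to the orbit $Gx$ is thus a continuous invariant function that takes different values at $x$ and $y$. By Step 3, networks with types in $\mathcal T$ cannot approximate it. ∎

**Example 1 (Independent local symmetries).** Let $G$ contain $T^m$, acting on $m$ disjoint faithful $T$-sets, where $T$ is non-Abelian and $m\ge m_0$. Choose $z\in[T,T]$ of prime order. One nontrivial cycle of $z$ in each set gives a system of $m$ dials. An irreducible representation of $T$ on which $z$ is nontrivial has dimension at least two. Theorem 4.1 therefore gives $w\ge2^{\delta m}$. With $T=S_3$, this recovers an exponential bound for the symmetric group.

**Example 2 (Linear groups).** An elementary Abelian subgroup $A\le G$ of order $p^m$ gives $m$ dials. The linear forms on $A$ that vanish on some point stabilizer span the dual of $A$. Choose a basis $\lambda_1,\dots,\lambda_m$ among them, with associated points $j_i$, and put $B_{i,a}=\{gj_i:g\in A,\ \lambda_i(g)=a\}$.

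The group $\mathrm{GL}_d(q)$ has such a subgroup of order $q^{\lfloor d^2/4\rfloor}$, and it has at most $q^d$ irreducible representations (Maslen & Rockmore, 1997). For large $d$, and in every faithful action, it follows that $w\ge|G|^c$. Here the regular layer is optimal up to a constant in the exponent.

## 5 Lower Bounds for Arbitrary Groups

Throughout this section, $\mathcal T$ is universal, and $s,w\ge2$ bound the sum and the maximum of its dimensions.

### 5.1 Total Dimension

**Lemma 5.1.** *Every $p$-subgroup $P\le G$ has normal subgroups*
$$P=P_0\ge P_1\ge\dots\ge P_\ell=1,\qquad\ell\le\log_pn,$$
*with the following property. For each $j<\ell$ there is a system of $m_j\ge0$ dials such that $P_j\le K$ and $t$ induces an isomorphism $P_j/P_{j+1}\cong\mathbb F_p^{m_j}$.*

*Proof.* Every maximal subgroup of a $p$-group has index $p$. Each $P$-orbit therefore has a chain of invariant partitions in which every non-singleton part splits into $p$ parts. Let $P_j$ be the subgroup that fixes every part at depth $j$ setwise.

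On the $p$ children of such a part, $P_j$ induces a $p$-subgroup of $S_p$. We can label the children by $\mathbb F_p$ so that it acts by translations. Thus $P_j/P_{j+1}$ is a subspace of a power of $\mathbb F_p$. Choose a set of coordinates onto which this subspace projects bijectively. The corresponding families of children are the dials. ∎

*Proof of the first bound in Theorem 1.1(i).* For each dial system, at most $s$ weights occur in $\mathcal T$. By Theorem 4.1,
$$m_j\log p\le\delta^{-1}\log s+m_0\log p.$$
Summing over $j$ gives $\log|P|\le C\log n\log s$ for every Sylow subgroup $P$. ∎

### 5.2 The Largest Irreducible Representation

Counting weights does not bound $w$, because $\mathcal T$ may contain exponentially many small representations. We show that a supply of small representations this rich forces the local quotients to be nearly Abelian. The first step passes from many weights to all weights.

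**Lemma 5.2.** *For every dial system, every weight occurs in a representation of $G$ of dimension at most $w^{C\log p\log n}$.*

*Proof.* Let $\kappa(\chi)$ be the least dimension of a representation in which $\chi$ occurs. Tensor products give $\kappa(\chi+\chi')\le\kappa(\chi)\kappa(\chi')$. Galois conjugation of characters gives $\kappa(a\chi)\le\kappa(\chi)$ for $a\in\mathbb F_p$. Unit vectors have $\kappa\le n$.

Let $\chi$ be supported in a set $I$ with $|I|\ge m_0$. Apply Theorem 4.1 to the dials in $I$. This gives a set $\mathcal C$ of at least $p^{\delta|I|}$ weights, supported in $I$, with $\kappa\le w$.

Say that $I'\subseteq I$ is *shattered* if there are $a_i\ne b_i$, $i\in I'$, with the following property. For each $U\subseteq I'$, some $\psi_U\in\mathcal C$ has entries $a_i$ on $U$ and $b_i$ on $I'\setminus U$. If no set of size greater than $d$ is shattered, then
$$|\mathcal C|\le\sum_{j\le d}\binom{|I|}{j}\binom p2^j$$
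(Haussler & Long, 1995). For $d\le\varepsilon|I|$, the right side is at most $p^{(H(\varepsilon)+2\varepsilon)|I|}$, where $H$ is the binary entropy and $\varepsilon<1/2$. Fix $\varepsilon>0$ with $H(\varepsilon)+2\varepsilon<\delta$. Then some $I'$ with $|I'|>\varepsilon|I|$ is shattered.

For $i\in I'$, represent $\chi_i/(a_i-b_i)$ by an integer in $[0,p)$. Let $U_l$ be the set of $i$ for which its $l$-th binary digit is one. The weight
$$\psi=\sum_{0\le l<\lceil\log p\rceil}2^l(\psi_{U_l}-\psi_\emptyset)$$
is supported in $I$, agrees with $\chi$ on $I'$, and satisfies $\kappa(\psi)\le w^{2\lceil\log p\rceil}$.

Repeat with $\chi-\psi$, which is supported in $I\setminus I'$. After $O(\log n)$ rounds, fewer than $m_0$ coordinates remain. They contribute a factor of at most $n^{m_0}\le w^{m_0\log n}$. ∎

**Lemma 5.3.** *Every irreducible representation of a $p$-subgroup $P\le G$ occurs in the restriction of a representation of $G$ of dimension at most $\beta=w^{C\log^2n}$.*

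*Proof.* Use the series of Lemma 5.1, and let $\gamma$ be the bound in Lemma 5.2. We show by induction on $j$ that dimension $\gamma^j$ suffices for representations that are trivial on $P_j$. The case $j=0$ is clear.

Let $\theta$ be irreducible and trivial on $P_{j+1}$. Its restriction to $P_j$ contains a linear character of $P_j/P_{j+1}$. By Lemma 5.2, this character also occurs in a representation $V$ of $G$ of dimension at most $\gamma$.

The $P_j$-fixed vectors of $\theta\otimes V^*$ therefore form a nonzero subspace. It is $P$-invariant because $P_j$ is normal in $P$. If $\theta'$ is an irreducible constituent of it, then $\theta$ occurs in $\theta'\otimes V$. Apply the induction hypothesis to $\theta'$.

Finally, $\gamma^\ell\le w^{C\log^2n}$, since $\ell\le\log n/\log p$. ∎

**Theorem 5.4.** *For every $S\subseteq\Pi$,*
$$\log J(G[S])\le C(|S|+\log n)\log^2n\,\log w.$$

*Proof.* A representation of $G$ that contains an irreducible representation $\theta$ of a $p$-subgroup $P$ also contains its conjugates under the normalizer of $P$. By Lemma 5.3, $\theta$ has degree at most $\beta$ and has at most $\beta$ such conjugates.

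Apply this to the Sylow subgroups of the Fitting subgroup of the group $H$ in Lemma 2.2. There are at most three of them, and they are normal in $H$. By Lemma 2.1 with $B=\beta^3$, the group $H$ has an Abelian subgroup of index at most $\beta^{21}$. This index bounds the character degrees of $H$. But $H$ has an irreducible character of degree at least $2^t$. Hence
$$\log|G:R|\le C\log n\log\beta.\tag{5}$$

Next, let $F$ be the Fitting subgroup of $R/N_S$. By (A), it is the product of its Sylow subgroups $F_p$ with $p\in S$. Let $P$ be a Sylow $p$-subgroup of the preimage of $F_p$ in $R$. Since $p$ does not divide $|N_S|$, the group $P$ maps isomorphically onto $F_p$. By the Frattini argument, its normalizer in $R$ maps onto $R/N_S$.

It follows that the irreducible characters of $F$ have degrees and orbit sizes at most $\beta^{|S|}$. By Lemma 2.1, $G[S]$ has an Abelian subgroup of index at most $|G:R|\,\beta^{7|S|}$.

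A finite group with an Abelian subgroup of index $i$ has an Abelian normal subgroup of index at most $i^2$, by the Chermak–Delgado theorem (Isaacs, 2008, Theorem 1.41). Together with (5), this proves the claim. ∎

Taking $S=\{p\}$ gives the remaining part of Theorem 1.1.

**Corollary 5.5.** $w\ge\alpha(G)^{c/\log^3n}$.

**Corollary 5.6 (Transitive groups).** *If $G$ is transitive, then*
$$s\ge|G|^{c/\log^2n}\qquad\text{and}\qquad w\ge J(G)^{c/\log^3n}.$$
*If networks whose hidden layers are tensors of order at most $D\ge1$ are universal, then $D\ge c\log|G|/\log^3n$.*

*Proof.* By (B), $G=G[S]$ with $|S|\le\log n$. Corollary 2.3 and the first bound of Theorem 1.1(i) give the bound on $s$. Theorem 5.4 gives the bound on $w$. Tensor layers of order at most $D$ have $s\le n^D$. ∎

**Example 3 (Signs and shifts).** Let $G=\mathbb Z_2\wr\mathbb Z_m$ act on $2m$ points by independent flips and cyclic shifts. The regular layer is a single orbit of size $m2^m$. Since $J(G)\le m$, Corollary 3.2 replaces it by orbits of size $O(m^5)$. The flips give $m$ dials, so Theorem 4.1 shows that exponentially many such orbits are needed. The two costs can thus be exponentially far apart.

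### 5.3 The Square-Root Exponent

**Theorem 5.7.** *If $G\le S_n$ has prime-power order, there are universal equivariant MLPs on inputs of order three whose hidden orbits have size at most $n^4|G|^{1/2}$.*

*For every $\varepsilon>0$ there are arbitrarily large $2$-groups, of degree $n=O_\varepsilon(\log|G|)$, for which every universal $\mathcal T$ has a member of dimension at least $|G|^{1/2-\varepsilon}$.*

*Proof.* Every irreducible representation of a $p$-group is induced from a linear character of a subgroup. The index of that subgroup is the degree, which is at most $|G|^{1/2}$. The character has order at most $n$. The first assertion follows from (C) and Theorem 3.1.

For the second, fix a large integer $k$, let $m$ be large, and put $d=\lfloor\delta mk\rfloor$. Choose independent uniform linear maps $a_i,b_i:\mathbb F_2^d\to\mathbb F_2^k$ for $1\le i\le m$. Give $\mathbb F_2^d\times\mathbb F_2^m$ the group law
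$$(u,z)(u',z')=\Big(u+u',\ z+z'+\big(\langle a_iu,b_iu'\rangle\big)_{i\le m}\Big).$$

Each map $(u,z)\mapsto(a_iu,b_iu,z_i)$ is a homomorphism to the Heisenberg group of order $2^{2k+1}$. These maps give an action by left multiplication on $m$ copies of that group. Let $G$ be the resulting permutation group. Then
$$n=m2^{2k+1},\qquad2^m\le|G|\le2^{d+m}.$$
The two central elements in each copy form a dial, and the central elements $(0,z)$ turn these $m$ dials independently.

Suppose the weight $\chi$ occurs in an irreducible representation. Commutators then act in it by the signs $(-1)^{\Omega_\chi(u,u')}$, where
$$\Omega_\chi(u,u')=\sum_i\chi_i\big(\langle a_iu,b_iu'\rangle+\langle a_iu',b_iu\rangle\big).$$
A symplectic basis gives $\operatorname{rank}(\Omega_\chi)/2$ mutually commuting pairs of anticommuting operators. The dimension is therefore at least $2^{\operatorname{rank}(\Omega_\chi)/2}$.

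Fix $\chi$ with at least $\delta m$ nonzero entries, and fix $u\ne0$. With probability at most $4^{-d}$, all the vectors $a_iu,b_iu$ with $\chi_i=1$ vanish. Conditioned on any other values of these vectors, $\Omega_\chi(u,\cdot)$ is uniform among the linear forms that vanish at $u$. The expected size of the radical of $\Omega_\chi$ is thus at most
$$1+2^d(4^{-d}+2^{1-d})\le4.$$

By Markov's inequality and a union bound, we can choose the maps so that all these radicals have size less than $2^{m+3}$. Theorem 4.1 now forces a member of $\mathcal T$ of dimension at least $2^{(d-m-3)/2}$. For large $k$, this is at least $|G|^{1/2-\varepsilon}$. ∎
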